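\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ddiv}{div}

\title[Mean field games of acceleration without convexity]{Mean field games of acceleration without convexity: sharp bounds as the acceleration cost vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider mean field games in which the players control their acceleration, at a cost weighted by a small parameter $\eps$. The Lagrangian is the kinetic energy plus a Lipschitz $C^1$ term, and it need not be convex in the velocity. Equilibria converge, along subsequences, to equilibria of the convexified first order game. If the Lagrangian is separated and $C^{1,1}$, and the couplings are cocoercive (a quantitative form of Lasry--Lions monotonicity), the value functions converge at rate $\eps^{1/6}$ in every dimension. We construct one-dimensional games in this class, with $C^\infty$ data, which show that the rate cannot be improved by any prescribed factor tending to zero, and that the distribution of the players may converge arbitrarily slowly. Without coupling the optimal rate is $\eps^{1/3}$.
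\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFG) go back to \cite{LL,HMC}, and the models in which the players control their acceleration to \cite{AMMT,CM20}. When the acceleration is cheap, one is led to the system
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_t u^\eps+\frac1{2\eps}|D_vu^\eps|^2-\langle D_xu^\eps,v\rangle-L_0(x,v,m^\eps_t)=0,\\
\partial_t\mu^\eps_t+\langle D_x\mu^\eps_t,v\rangle-\frac1\eps\ddiv_v(\mu^\eps_tD_vu^\eps)=0,\\
\mu^\eps_0=\mu_0,\quad u^\eps(T,x,v)=g(x,m^\eps_T)
\end{cases}
\end{equation}
on $[0,T]\times\R^{2d}$, where $m^\eps_t$ is the space marginal of $\mu^\eps_t$. Mendico \cite{Men} proved that, if $L_0$ is uniformly convex in $v$, then $(u^\eps,m^\eps)$ converges along a subsequence to a solution of the classical first order MFG system. Rates were then studied by Cannarsa and Mendico \cite{CM24}. They give estimates of order $\sqrt\eps$ for Hamilton--Jacobi equations containing the term $\frac1{2\eps}|D_vu^\eps|^2$, and apply their method to MFG of acceleration. The quantity $\sqrt\eps$ is the price of one change of velocity.

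Convexity in $v$ plays no role in the existence theory for \eqref{eq:MFG}, see \cite{AMMT}, and it fails for agents with a preferred cruising speed. In this paper we determine how much of the convergence result of \cite{Men} survives without it. A player may now change velocity many times in order to realize a convex combination of cheap velocities. For the scalar functional $\int(\eps\ddot\gamma^2+(\dot\gamma^2-1)^2+\gamma^2)\,dt$, M\"uller \cite{Mul} showed that these oscillations cost $\eps^{1/3}$, see also \cite{AM,MTV}. A related problem, the penalization of chattering controls by their total variation, is treated in \cite{CGPT}, with rates under assumptions on the switching times. We know of no sharp bound for general vector-valued Lagrangians, or for the coupled system with a nonconvex Lagrangian.

We take $L_0=\frac12|v|^2+\ell(x,v,m)$, with $\ell$ and $g$ of class $C^1$ and Lipschitz, and $\mu_0$ compactly supported (see Section~\ref{sec:setting}). We call $L_0$ \emph{separated} if $L_0=L(x,v)+F(x,m)$. The \emph{gap} $\Delta^\eps$ is what one player would save, at equilibrium, if exempted from the acceleration cost. Without coupling it equals $u^\eps-u^0$. Our results are the following.

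\begin{enumerate}
\item {\bf Upper bounds.} We always have $\Delta^\eps\le C\eps^{1/4}$, and equilibria converge along subsequences to equilibria of the convexified game. If $L_0$ is separated and $C^{1,1}$, then $\Delta^\eps\le C\eps^{1/3}$, in every dimension and whatever the wells of $L$. If moreover $F$ and $g$ are cocoercive, then
\[
|u^\eps-u^0|\le C\eps^{1/6}.
\]
These bounds are uniform for $v$ in a bounded set. For $C^{1,\alpha}$ Lagrangians, $\frac13$ and $\frac16$ become $\theta=\frac{1+\alpha}{4+2\alpha}$ and $\theta/2$.

\item {\bf Lower bounds.} None of these exponents can be improved. In particular, there is a separated cocoercive game on the line, with $C^\infty$ data and a unique limit equilibrium, all of whose $\eps$-equilibria have an error of at least $c\,\eps^{1/6}/|\log\eps|$ in the value function, for all small $\eps$. After changing the terminal cost, and along a sequence $\eps_k\downarrow0$, the logarithm can be replaced by any prescribed divergent function, and the convergence of $m^\eps$ can be made as slow as we wish. Finally, without separation the uniform bound $\eps^{1/4}$ on the gap is optimal even for $C^\infty$ data.
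\end{enumerate}

Let us outline the proofs.

\begin{enumerate}
\item {\bf Towards the upper bounds.} We replace a minimizer of the convexified problem by a polygon with $O(N)$ corners, each of which costs $\sqrt\eps$. An error $1/N$ in the action is easy to reach, and the difficulty is to reach $1/N^2$. On each short interval we use the velocities in palindromic order, as in Strang's splitting \cite{Str}. What remains is a signed area enclosed by the minimizer in phase space. Since the velocity of the minimizer is only known to be measurable, these areas could add up to $1/N$. We show that optimality prevents this: up to a small error, the force along a minimizer is the image of its space-time velocity under a \emph{symmetric} matrix of \emph{bounded variation} (Proposition~\ref{prop:matrix}). This matrix stands in for the solution of the Riccati equation of the smooth theory \cite{CF}. We obtain it by mollifying a subsolution, a device familiar from error estimates \cite{Kry}. The passage from $\frac13$ to $\frac16$ is the duality argument of \cite{LL}.

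\item {\bf Towards the lower bounds.} The main point is that the square root lost by duality is really lost. In our example half of the players wait at the origin by oscillating, at a price $\eps^{1/3}$ per unit time. They can save part of it by leaving early, but they then create a congestion $\lambda$. The congestion costs them about $\lambda^2$, so it grows until $\lambda^2$ is nearly $\eps^{1/3}$. The other half of the players pay $\lambda$.
\end{enumerate}

\medskip
\noindent Section~\ref{sec:prelim} collects the notation and some facts on convex envelopes. Section~\ref{sec:setting} contains the assumptions and the three main results, which are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $B_r$ is the open Euclidean ball of radius $r$ centered at $0$, and $|I|$ is the length of an interval $I$. We set $Q_R=[0,T]\times\R^d\times\overline B_R$.
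\item $\PP_1(\R^d)$ is the set of probability measures with finite first moment. It carries the distance $d_1(m,m')=\sup\int f\,d(m-m')$, the supremum being over $1$-Lipschitz functions.
\item A modulus is a nondecreasing $\omega:\R_+\to\R_+$ with $\omega(0^+)=0$.
\item Throughout, $\eps\in(0,1]$. The letters $C,c$ denote positive constants independent of $\eps$, and $O(\rho)$ is a quantity bounded by $C\rho$ in norm.
\end{itemize}

\subsection{Convex envelopes}\label{sec:env}
Let $f:\R^d\to\R$ be continuous and superlinear. Its convex envelope is
\begin{equation}\label{eq:cara}
f^{**}(w)=\min\Big\{\sum_{i=1}^{d+1}\kappa_if(v_i):\ \kappa_i\ge0,\ \sum_i\kappa_i=1,\ \sum_i\kappa_iv_i=w\Big\}.
\end{equation}
If $f=f(t,v)$ is continuous and uniformly superlinear, and $w$ is a measurable function of $t$, then minimizers $(\kappa_i,v_i)$ can be chosen measurably in $t$. See \cite[Chapter IX, \S3]{ET} for both facts.

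If $q\in\partial f^{**}(w)$, then $f(v)\ge f^{**}(w)+\langle q,v-w\rangle$ for all $v$, and equality must hold at each optimal $v_i$ with $\kappa_i>0$. For $f\in C^1$ these points therefore satisfy $Df(v_i)=q$. Envelopes of Lagrangians are always taken with respect to $v$.

\section{Setting and main results}\label{sec:setting}

\subsection{Convergence without convexity}
Let $L_0(x,v,m)=\frac12|v|^2+\ell(x,v,m)$, and write $D\ell$ for the gradient in $(x,v)$. We assume that there are $M,R>0$ such that the following holds.
\begin{itemize}
\item[{\bf(N1)}] For each $m\in\PP_1(\R^d)$, the functions $\ell(\cdot,\cdot,m)$ and $g(\cdot,m)$ are $C^1$, and $|\ell(x,0,m)|$, $|D\ell|$, $|g|$, $|D_xg|$ are bounded by $M$.
\item[{\bf(N2)}] $\ell(x,0,m)$, $D\ell(x,v,m)$ and $g(x,m)$ are $M$-Lipschitz in $m$.
\item[{\bf(N3)}] $\mu_0$ is a probability measure supported in $\overline B_R\times\overline B_R$. Its space marginal is denoted by $m_0$.
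\end{itemize}
Compared with \cite{Men}, we drop convexity, but we ask more of the growth of $L_0$ and of its dependence on $m$. Some statements require two further conditions, where $\alpha\in(0,1]$.
\begin{itemize}
\item[{\bf(S$_\alpha$)}] $L_0(x,v,m)=L(x,v)+F(x,m)$, and $D\ell(\cdot,\cdot,m)$ is $\alpha$-H\"older continuous with constant $M$.
\item[{\bf(LL)}] The couplings are cocoercive: for $f=F$ and for $f=g$, and all $m,m'$,
\[
\|f(\cdot,m)-f(\cdot,m')\|_\infty^2\le M\int_{\R^d}\big(f(x,m)-f(x,m')\big)\,(m-m')(dx).
\]
\end{itemize}
By the Cauchy--Schwarz inequality, {\bf(LL)} holds for $f=\int k(x,y)\,m(dy)$ whenever the kernel $k$ is bounded, continuous, symmetric and positive semidefinite. We set
\[
\theta=\frac{1+\alpha}{4+2\alpha},\qquad\text{so that }\theta=\tfrac13\text{ for }\alpha=1.
\]

For $m\in C([0,T];\PP_1(\R^d))$ define
\begin{align*}
J^\eps_t[m](\gamma)&=\int_t^T\Big(\frac\eps2|\ddot\gamma|^2+L_0(\gamma,\dot\gamma,m_s)\Big)ds+g(\gamma(T),m_T),&&\gamma\in H^2,\\
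J^0_t[m](\gamma)&=\int_t^TL_0^{**}(\gamma,\dot\gamma,m_s)\,ds+g(\gamma(T),m_T),&&\gamma\in H^1.
\end{align*}
Let $U^\eps[m](t,x,v)$ be the infimum of $J^\eps_t[m]$ under $\gamma(t)=x$, $\dot\gamma(t)=v$. Let $U^0[m](t,x)$ be the infimum of $J^0_t[m]$ under $\gamma(t)=x$.

Solutions are understood in the Lagrangian sense of \cite{CC,CM20}. A pair $(u^\eps,\mu^\eps)$ with $\mu^\eps_0=\mu_0$ is a \emph{solution of \eqref{eq:MFG}} if $u^\eps=U^\eps[m^\eps]$ and $\mu^\eps_t$ is the law of $(\gamma(t),\dot\gamma(t))$ under a probability measure $\eta^\eps$ on $C^1([0,T];\R^d)$ such that
\[
J^\eps_0[m^\eps](\gamma)=u^\eps(0,\gamma(0),\dot\gamma(0))\quad\text{for $\eta^\eps$-a.e. }\gamma.
\]
The solutions considered in \cite{AMMT,Men}, which are transported by the optimal flow, are of this kind. The gap of a solution is
\[
\Delta^\eps(t,x,v)=u^\eps(t,x,v)-U^0[m^\eps](t,x).
\]
Likewise, a pair $(u^0,m^0)$ with $m^0_0=m_0$ is a \emph{solution of the convexified game} if $u^0=U^0[m^0]$ and $m^0_t$ is the law of $\gamma(t)$ under a probability measure $\eta^0$ on $C([0,T];\R^d)$ such that $J^0_0[m^0](\gamma)=u^0(0,\gamma(0))$ for $\eta^0$-a.e. $\gamma$. This is the Lagrangian form of the classical MFG system. Its Hamiltonian is the Legendre transform of $L_0$, which need not be differentiable here.

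\begin{theorem}[{\bf Main result 1}]\label{thm:1}
Assume {\bf(N1)}--{\bf(N3)}. Then \eqref{eq:MFG} has a solution for every $\eps\in(0,1]$. For any choice of solutions the following holds, with $C$ depending only on $d,M,R,T$ and $\alpha$.
\begin{itemize}
\item[$(i)$] $0\le\Delta^\eps\le C\eps^{1/4}$ on $Q_R$. Every sequence $\eps_k\downarrow0$ has a subsequence along which $u^\eps\to u^0$ uniformly on $Q_R$ and $m^\eps\to m^0$ in $C([0,T];\PP_1(\R^d))$, where $(u^0,m^0)$ solves the convexified game.
\item[$(ii)$] Under {\bf(S$_\alpha$)}, we have $\Delta^\eps\le C\eps^{\theta}$ on $Q_R$.
\item[$(iii)$] Under {\bf(S$_\alpha$)} and {\bf(LL)}, all solutions of the convexified game have the same $u^0$, and $|u^\eps-u^0|\le C\eps^{\theta/2}$ on $Q_R$.
\end{itemize}
\end{theorem}

\subsection{Optimality of the rates}
Let $d=1$, $T=4$ and $\alpha\in(0,1]$. Fix $\beta\in C_c^\infty((-\frac32,-\frac12);[0,1])$ with $\beta(-1)=1$, and set
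\begin{equation}\label{eq:L}
L_0(x,v,m)=L(x,v)=\frac12(1-v)^2\Big(1-\frac{\beta(v)}{1+|x|^{1+\alpha}}\Big).
\end{equation}
Let $\mu_0$ have a smooth density and give mass $\frac12$ to each of the rectangles $[-2,-1]\times[-1,1]$ and $[2,3]\times[-1,1]$. We call \emph{profile} a nondecreasing $\phi\in C^\infty(\R)$ which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and equals $1$ on $[1,\infty)$. To a profile we associate the terminal cost
\begin{equation}\label{eq:g}
g(x,m)=\lambda(m)\phi(x),\qquad\lambda(m)=\int_\R\phi\,dm-\frac12.
\end{equation}
We measure the error by its average over the players,
\[
e(\eps)=\int_{\R^2}\big(u^\eps(0,x,v)-u^0(0,x)\big)\,\mu_0(dx,dv).
\]

\begin{theorem}[{\bf Main result 2}]\label{thm:2}
For every profile, the game \eqref{eq:L}--\eqref{eq:g} satisfies {\bf(N1)}--{\bf(N3)}, {\bf(S$_\alpha$)} and {\bf(LL)}, and its convexified game has exactly one solution $(u^0,m^0)$. The following bounds hold for all solutions of \eqref{eq:MFG}.
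\begin{itemize}
\item[$(i)$] If $\phi(x)=e^{-1/x}$ for small $x>0$, then $e(\eps)\ge c\,\eps^{\theta/2}/|\log\eps|$ for all small $\eps$.
\item[$(ii)$] For every modulus $\omega$ there are a profile and a sequence $\eps_k\downarrow0$ such that
\[
e(\eps_k)\ge\omega(\eps_k)\,\eps_k^{\theta/2}\qquad\text{and}\qquad d_1(m^{\eps_k}_T,m^0_T)\ge\omega(\eps_k).
\]
\item[$(iii)$] If \eqref{eq:g} is replaced by the uncoupled cost $g=\phi(x)$, for any profile $\phi$, then $e(\eps)\ge c\,\eps^\theta$ for all small $\eps$.
\end{itemize}
\end{theorem}

\begin{remark}
For $\alpha=1$ these data are $C^\infty$, and they satisfy all the assumptions of the first main result of \cite{Men} except convexity in $v$. So no estimate of order $\sqrt\eps$ holds without convexity, and no additional smoothness improves the exponent $\frac16$. Part $(iii)$ is a variant of the lower bound of \cite{Mul}, included to show that Theorem~\ref{thm:1}$(ii)$ is sharp. The new phenomenon is in $(i)$ and $(ii)$.
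\end{remark}

Our last result shows that smoothness cannot replace separation in Theorem~\ref{thm:1}$(ii)$.

\begin{theorem}[{\bf Main result 3}]\label{thm:3}
Let $d=2$ and $g=0$. There are $T,c_0,c>0$, a smooth compactly supported probability density $\bar\mu$, and a Lagrangian satisfying {\bf(N1)}, {\bf(N2)} which is a $C^\infty$ function of $v$ and of the barycenter of $m$, with the following property. If $\eps$ is small and $\mu_0$ is the translate of $\bar\mu$ by $(c_0\eps^{1/4},0)$ in space, then every solution of \eqref{eq:MFG} satisfies
\[
\int\Delta^\eps(0,x,v)\,\mu_0(dx,dv)\ge c\,\eps^{1/4}.
\]
\end{theorem}

\begin{remark}
Here, unlike in Theorem~\ref{thm:2}, the initial measure moves with $\eps$. Theorem~\ref{thm:3} thus concerns bounds which are uniform in $\mu_0$, as those of Theorem~\ref{thm:1} are.
\end{remark}

\section{Proof of Theorem \ref{thm:1}}\label{sec:proof1}

We first prove a priori bounds and existence. We then approximate minimizers of the convexified problem by polygons, and finally return to the game. Assumptions {\bf(N1)}--{\bf(N3)} are in force throughout the section.

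\begin{lemma}\label{lem:apriori}
There is $K\ge R$, depending only on $M$, $R$ and an upper bound for $T$, such that the following holds for all $m,m'\in C([0,T];\PP_1(\R^d))$ and $(t,x,v)\in Q_R$.
\begin{itemize}
\item[$(i)$] Minimizers for $U^\eps[m](t,x,v)$ exist and satisfy $|\dot\gamma|\le K$.
\item[$(ii)$] Minimizers for $U^0[m](t,x)$ exist. For each of them there is a measurable family of probability measures $\nu_s$ on $\overline B_K$ such that, for a.e. $s$,
\begin{equation}\label{eq:young}
\dot\gamma(s)=\int w\,\nu_s(dw),\qquad L_0^{**}(\gamma(s),\dot\gamma(s),m_s)=\int L_0(\gamma(s),w,m_s)\,\nu_s(dw).
\end{equation}
\item[$(iii)$] $U^0[m]$ is Lipschitz, and $\|U^0[m]-U^0[m']\|_\infty\le C\max_sd_1(m_s,m'_s)$.
\end{itemize}
\end{lemma}

\begin{proof}
By {\bf(N1)}, both $L_0$ and $L_0^{**}$ lie between $\frac14|v|^2-C$ and $|v|^2+C$, and both are $M$-Lipschitz in $x$.

$(i)$ Existence follows from the direct method. The velocity $w=\dot\gamma$ of a minimizer solves
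\begin{equation}\label{eq:EL}
-\eps\ddot w+w=-D_v\ell-D_xg(\gamma(T),m_T)-\int_s^TD_x\ell,\qquad w(t)=v,\quad\dot w(T)=0.
\end{equation}
The right-hand side is continuous and bounded by $M(T+2)$. The maximum principle, applied to $\langle w,n\rangle$ for unit vectors $n$, gives $|w|\le\max\{R,M(T+2)\}$.

$(ii)$, $(iii)$ A subgradient $q$ of $L_0^{**}(x,\cdot,m)$ at $w$ satisfies $|q|\le C(1+|w|)$. By Section~\ref{sec:env}, the points used in \eqref{eq:cara} solve $v_i+D_v\ell(x,v_i,m)=q$, so $|v_i|\le C(1+|w|)$. With {\bf(N2)} this yields
\begin{equation}\label{eq:lipm}
|L_0^{**}(x,w,m_s)-L_0^{**}(x,w,m'_s)|\le C(1+|w|)\,d_1(m_s,m'_s).
\end{equation}
In particular $L_0^{**}$ is continuous, and minimizers exist by Tonelli's theorem. Translating curves shows that $U=U^0[m]$ is Lipschitz in $x$ with constant $\Lambda=M(T+1)$. Staying at rest gives $U(s,x)\le Mh+U(s+h,x)$. Hence, along a minimizer,
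\begin{align*}
\int_s^{s+h}\Big(\frac14|\dot\gamma|^2-C\Big)&\le U(s,\gamma(s))-U(s+h,\gamma(s+h))\\
&\le Mh+\Lambda|\gamma(s+h)-\gamma(s)|.
\end{align*}
Dividing by $h\downarrow0$ we get $|\dot\gamma|\le C$. Now \eqref{eq:young} follows from \eqref{eq:cara}. The first inequality of the last display gives $U(s,x)\ge U(s+h,x)-Ch$, so $U$ is Lipschitz in time. The last assertion follows from \eqref{eq:lipm}.
\end{proof}

\begin{lemma}\label{lem:exist}
System \eqref{eq:MFG} has a solution. For every solution, $t\mapsto m^\eps_t$ is $K$-Lipschitz.
\end{lemma}

\begin{proof}
The second claim follows from Lemma~\ref{lem:apriori}$(i)$. For the first we argue as in \cite{CC}. By comparison with a straight line, the minimizers starting at time $0$ in $\overline B_R\times\overline B_R$ satisfy $\eps\|\ddot\gamma\|_2^2\le C$, as well as $|\dot\gamma|\le K$, whatever $m$ is. These conditions define a compact set $\mathcal K\subset C^1([0,T];\R^d)$. The probability measures on $\mathcal K$ with initial law $\mu_0$ form a nonempty compact convex set.

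To such a measure $\eta$, with space marginals $m^\eta$, associate the set of those $\eta'$ for which
\[
\int J^\eps_0[m^\eta]\,d\eta'\le\int U^\eps[m^\eta](0,\cdot)\,d\mu_0.
\]
This set is convex, and it is nonempty by measurable selection. The correspondence has closed graph, because on $\mathcal K$ the cost is lower semicontinuous in $\gamma$ and uniformly Lipschitz in $m$. The Kakutani--Fan--Glicksberg theorem gives a fixed point, which defines a solution.
\end{proof}

From here to Theorem~\ref{thm:polygon} we fix a $K$-Lipschitz flow $m$, a minimizer $\gamma$ for $U^0[m]$, and measures $\nu_t$ as in \eqref{eq:young}. After a shift of time, we may assume that $\gamma$ is defined on $[0,T]$. This is harmless, since the constants will depend on $T$ only through an upper bound. We work in space-time and put $X(t)=(t,\gamma(t))\in\R^{1+d}$.

Assume {\bf(S$_\alpha$)}. Moving a function of $x$ from $L$ to $F$, we may suppose that $F(x,m)=\ell(x,0,m)$. Since $F(x,m_t)$ is only Lipschitz in time, we subtract from it
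\[
c_\gamma(t)=F(\gamma(t),m_t)-\int_0^t\langle D_xF(\gamma(s),m_s),\dot\gamma(s)\rangle\,ds.
\]
That is, we set
\[
\tilde F(t,x)=F(x,m_t)-c_\gamma(t),\qquad\LL(t,x,v)=L(x,v)+\tilde F(t,x).
\]
The minimizers are unchanged, and the value function becomes the Lipschitz function $U(t,x)=U^0[m](t,x)-\int_t^Tc_\gamma$. If $(t',x')=X(t)+Y$ with $t'\in[0,T]$ and $|Y|\le C$, then
\begin{align*}
\tilde F(t',x')-\tilde F(X(t))&=F(x',m_{t'})-F(\gamma(t'),m_{t'})+\int_t^{t'}\langle D_xF(\gamma(s),m_s),\dot\gamma(s)\rangle\,ds\\
&=\langle D_xF(\gamma(t),m_t),x'-\gamma(t)\rangle+O(|Y|^{1+\alpha}),
\end{align*}
because all the values of $D_xF$ involved are within $C|Y|^\alpha$ of $D_xF(\gamma(t),m_t)$. Put $b(t,v)=(0,D_xL_0(\gamma(t),v,m_t))\in\R^{1+d}$. For $|v|\le K$ we obtain
\begin{equation}\label{eq:taylor}
\begin{split}
&\LL(X(t)+Y,v)=\LL(X(t),v)+\langle b(t,v),Y\rangle+O(|Y|^{1+\alpha}),\\
&|b(t,v)-b(s,v)|\le C|t-s|^\alpha.
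\end{split}
\end{equation}
When {\bf(S$_\alpha$)} is not assumed, we adopt the convention
\[
\alpha=0,\qquad b=0,\qquad\LL(t,x,v)=L_0(x,v,m_t).
\]
Then \eqref{eq:taylor} still holds, and $\theta=\frac14$.

Let $\bar b(t)=\int b(t,v)\,\nu_t(dv)$. For an interval $I\subset[0,T]$ we define the area
\[
A(I)=\frac12\iint_{s,t\in I,\ s<t}\Big(\langle\bar b(t),\dot X(s)\rangle-\langle\bar b(s),\dot X(t)\rangle\Big)\,ds\,dt.
\]

\begin{lemma}\label{lem:local}
Let $I=[t_1,t_2]\subset[0,T]$. There is a piecewise affine curve $\xi:I\to\R^d$ with at most $2d+4$ pieces, with $|\dot\xi|\le K$ and $\xi=\gamma$ at $t_1$ and $t_2$, such that
\[
\int_IL_0(\xi,\dot\xi,m_t)\,dt=\int_IL_0^{**}(\gamma,\dot\gamma,m_t)\,dt-A(I)+O(|I|^{2+\alpha}).
\]
\end{lemma}

\begin{proof}
Let $\tau=|I|$, $Z_*=\frac12(X(t_1)+X(t_2))$ and
\[
f(v)=\LL(X(t_1),v)+\langle b(t_1,v),Z_*-X(t_1)\rangle.
\]
By \eqref{eq:taylor}, for $|v|\le K$ and $Z\in I\times\R^d$ with $|Z-Z_*|\le C\tau$,
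\begin{equation}\label{eq:lin}
\LL(Z,v)=f(v)+\langle b(t_1,v),Z-Z_*\rangle+O(\tau^{1+\alpha}).
\end{equation}
Since $X(t)-Z_*=\frac12\int_I\operatorname{sgn}(t-s)\dot X(s)\,ds$, we have $\int_I\langle\bar b,X-Z_*\rangle\,dt=A(I)$. Using \eqref{eq:young}, \eqref{eq:lin} and the second line of \eqref{eq:taylor}, we get
\[
\int_I\LL^{**}(X,\dot\gamma)\,dt=\int_I\int f\,d\nu_t\,dt+A(I)+O(\tau^{2+\alpha}).
\]
By Carath\'eodory's theorem in $\R^{d+1}$, there is a convex combination with $v_i\in\overline B_K$ such that
\[
\frac1\tau\int_I\int\big(v,f(v)\big)\,\nu_t(dv)\,dt=\sum_{i=1}^{d+2}\kappa_i\big(v_i,f(v_i)\big).
\]
Let $\xi$ start at $\gamma(t_1)$ and use the velocities $v_1,\dots,v_{d+2},v_{d+2},\dots,v_1$ in this order, each occurrence of $v_i$ lasting $\kappa_i\tau/2$. Then $\xi(t_2)=\gamma(t_2)$ and $\int_If(\dot\xi)\,dt=\int_I\int f\,d\nu_t\,dt$. With respect to the midpoint of $I$, the function $\dot\xi$ is even and $(t,\xi(t))-Z_*$ is odd. Hence the middle term of \eqref{eq:lin} integrates to zero along $\xi$. The claim follows, since $\LL$ and $L_0$ differ by a function of $t$ alone.
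\end{proof}

The obvious bound is $|A(I)|\le C|I|^2$. The next result, which is the core of the proof, allows us to gain a factor $|I|^\alpha$ on average.

\begin{proposition}\label{prop:matrix}
Assume {\bf(S$_\alpha$)}. Let $0<a<T/2$ and $0<r\le a/2$. There is a Lipschitz map $S$ from $[a,T-a]$ to the symmetric matrices of order $1+d$ such that
\[
\int_a^{T-a}\Big(|\bar b(t)+S(t)\dot X(t)|+r|\dot S(t)|\Big)\,dt\le C\Big(\frac ra\Big)^\alpha.
\]
\end{proposition}

\begin{proof}
For a.e. $(t,Y)\in[a,T-a]\times B_r$, where $B_r\subset\R^{1+d}$, define
\[
\Psi(t,Y)=\langle DU(X(t)+Y),\dot X(t)\rangle+\int\LL(X(t)+Y,v)\,\nu_t(dv).
\]
Here $DU$ is the space-time gradient. By dynamic programming, we have $\langle DU(Z),(1,v)\rangle+\LL(Z,v)\ge0$ for all $v$ at every point $Z$ of differentiability. Integrating against $\nu_t$ gives $\Psi\ge0$.

\emph{Step 1: $\Psi$ is small on average.} Let $\chi(t)=\min\{1,t/a,(T-t)/a\}$ and $Y=(\sigma,y)\in B_r$. Since $|\dot\chi Y|\le\frac12$, the path $X+\chi Y$ parametrizes the graph of a Lipschitz curve on $[0,T]$ with the same endpoints as $\gamma$. By Jensen's inequality, the $\LL^{**}$-action of any of its arcs is at most the integral over the corresponding parameters of
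\[
G(t,Y)=\int(1+\dot\chi\sigma)\,\LL\Big(X+\chi Y,\frac{v+\dot\chi y}{1+\dot\chi\sigma}\Big)\,\nu_t(dv).
\]
Dynamic programming then gives
\begin{align*}
U(X(0))-U(X(a)+Y)&\le\int_0^aG(t,Y)\,dt,\\
U(X(T-a)+Y)-U(X(T))&\le\int_{T-a}^TG(t,Y)\,dt.
\end{align*}
By Fubini's theorem, for a.e. $Y$ the function $U$ is differentiable at $X(t)+Y$ for a.e. $t$. For such $Y$,
\[
\int_a^{T-a}\Psi(t,Y)\,dt=U(X(T-a)+Y)-U(X(a)+Y)+\int_a^{T-a}G(t,Y)\,dt.
\]
The optimality of $\gamma$ means that $U(X(0))-U(X(T))=\int_0^TG(t,0)\,dt$. Combining these four relations,
\begin{equation}\label{eq:second}
\int_a^{T-a}\Psi(t,Y)\,dt\le\int_0^T\big(G(t,Y)-G(t,0)\big)\,dt.
\end{equation}

The map $(x,\kappa,w)\mapsto\kappa L(x,w/\kappa)$ has an $\alpha$-H\"older gradient on $\R^d\times[\frac12,\frac32]\times\overline B_{K+1}$. Together with the expansion of $\tilde F$ above, this shows that $G(t,Y)-G(t,0)$ is linear in $Y$ up to an error $O\big((1+|\dot\chi|)^{1+\alpha}r^{1+\alpha}\big)$. The linear part has mean zero on $B_r$, and $\int_0^T(1+|\dot\chi|)^{1+\alpha}dt\le Ca^{-\alpha}$. Averaging \eqref{eq:second} over $B_r$, we find
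\begin{equation}\label{eq:P}
\int_a^{T-a}P(t)\,dt\le C\,\frac{r^{1+\alpha}}{a^{\alpha}},\qquad\text{where }P(t)=\frac1{r^{1+d}}\int_{B_r}\Psi(t,Y)\,dY.
\end{equation}

\emph{Step 2: construction of $S$.} Fix $\rho\in C_c^\infty(B_1)$ with integral $1$, and let $\rho_r=r^{-1-d}\rho(\cdot/r)$. Set
\[
U_r(Z)=\int U(Z+Y)\rho_r(Y)\,dY,\qquad S(t)=D^2U_r(X(t)).
\]
The matrix $S$ is symmetric and Lipschitz in $t$. Integrating by parts, for a.e. $t$,
\begin{align*}
S\dot X&=-\int\langle DU(X+Y),\dot X\rangle\,D\rho_r(Y)\,dY,\\
\dot S&=\int\langle DU(X+Y),\dot X\rangle\,D^2\rho_r(Y)\,dY.
\end{align*}
By \eqref{eq:taylor},
\[
\langle DU(X+Y),\dot X\rangle=\Psi(t,Y)-\int\LL(X,v)\,\nu_t(dv)-\langle\bar b,Y\rangle+O(r^{1+\alpha}).
\]
We have $\int D\rho_r=0$ and $\int\langle\bar b,Y\rangle D\rho_r=-\bar b$, while $D^2\rho_r$ annihilates affine functions. Since $\Psi\ge0$, the integrals of $\Psi$ against $D\rho_r$ and $D^2\rho_r$ are bounded by $CP/r$ and $CP/r^2$. Therefore
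\[
|\bar b+S\dot X|+r|\dot S|\le C\big(P/r+r^\alpha\big),
\]
and \eqref{eq:P} concludes the proof.
\end{proof}

\begin{corollary}\label{cor:area}
Assume {\bf(S$_\alpha$)}. Let $I_j\subset[a,T-a]$ be intervals with disjoint interiors and length at most $\tau\le a$. Then $\sum_j|A(I_j)|\le C\tau^{1+\alpha}a^{-\alpha}$.
\end{corollary}

\begin{proof}
Take $S$ from Proposition~\ref{prop:matrix} with $r=\tau/2$, and let $z=\bar b+S\dot X$. Because $S$ is symmetric, the integrand in $A(I_j)$ equals
\[
\langle(S(s)-S(t))\dot X(s),\dot X(t)\rangle+\langle z(t),\dot X(s)\rangle-\langle z(s),\dot X(t)\rangle.
\]
Hence $|A(I_j)|\le C\tau\int_{I_j}(\tau|\dot S|+|z|)\,dt$, and we sum over $j$.
\end{proof}

\begin{theorem}\label{thm:polygon}
For every integer $N\ge1$ there is a piecewise affine curve $\xi$ with at most $CN$ pieces, with $|\dot\xi|\le K$ and the same endpoints as $\gamma$, such that
\[
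\int_0^TL_0(\xi,\dot\xi,m_t)\,dt\le\int_0^TL_0^{**}(\gamma,\dot\gamma,m_t)\,dt+CN^{-1-\alpha}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, it suffices to divide $[0,T]$ into at most $CN$ intervals $I$ of length at most $T/N$ with $\sum|A(I)|\le CN^{-1-\alpha}$. If $\alpha=0$, then $A=0$ and the uniform partition works.

Under {\bf(S$_\alpha$)} we refine the partition near the endpoints. Let $n$ be the least positive integer with $2^n\ge N$, and let $a_k=2^{-k-1}T$. For $1\le k\le n$, divide each of $[a_k,2a_k]$ and $[T-2a_k,T-a_k]$ into $\lceil2^{-k/4}N\rceil$ equal parts. Their length is $\tau_k\le a_k\min\{1,2^{k/4}/N\}$. By Corollary~\ref{cor:area}, they contribute at most
\[
C\tau_k^{1+\alpha}a_k^{-\alpha}\le Ca_k2^{k/2}N^{-1-\alpha}\le C2^{-k/2}N^{-1-\alpha},
\]
which is summable in $k$. The remaining intervals $[0,a_n]$ and $[T-a_n,T]$ contribute at most $Ca_n^2\le CN^{-2}$. The number of intervals is at most $C(N+n)\le CN$.
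\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Existence is Lemma~\ref{lem:exist}, and $\Delta^\eps\ge0$ because $L_0\ge L_0^{**}$.

\emph{The gap.} Let $(t,x,v)\in Q_R$ with $t<T$. Apply Theorem~\ref{thm:polygon} to a minimizer for $U^0[m^\eps](t,x)$, and extend $\dot\xi$ by the value $v$ before time $t$. Define
\[
w(s)=\frac1{\sqrt\eps}\int_{s-\sqrt\eps}^s\dot\xi,\qquad\tilde\xi(s)=x+\int_t^sw.
\]
Then $w(t)=v$, $|w|\le K$ and $|\dot w|\le2K/\sqrt\eps$. Outside a set of measure $CN\sqrt\eps$ we have $w=\dot\xi$ and $\dot w=0$. Thus $\eps\|\dot w\|_2^2$, $\|w-\dot\xi\|_1$ and $\|\tilde\xi-\xi\|_\infty$ are all $O(N\sqrt\eps)$. Using $\tilde\xi$ as a competitor,
\[
\Delta^\eps(t,x,v)\le C\big(N^{-1-\alpha}+N\sqrt\eps\big).
\]
The choice $N=\lceil\eps^{-1/(4+2\alpha)}\rceil$ gives $\Delta^\eps\le C\eps^\theta$. This proves $(ii)$ and, for $\alpha=0$, the bound in $(i)$.

\emph{Convergence.} The measures $\eta^\eps$ are carried by the $K$-Lipschitz curves starting in $\overline B_R$, which form a compact subset of $C([0,T];\R^d)$. Along a subsequence they converge weakly to some $\eta^0$, and the equi-Lipschitz flows $m^\eps$ converge uniformly to its marginals $m^0$. By the bound on the gap and Lemma~\ref{lem:apriori}$(iii)$, we have $u^\eps\to u^0:=U^0[m^0]$ uniformly on $Q_R$. By lower semicontinuity and \eqref{eq:lipm},
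\[
\int J^0_0[m^0]\,d\eta^0\le\liminf\int J^0_0[m^\eps]\,d\eta^\eps\le\lim\int u^\eps(0,\cdot)\,d\mu_0=\int u^0(0,\cdot)\,dm_0.
\]
So $\eta^0$-a.e. curve is optimal, which completes the proof of $(i)$.

\emph{The cocoercive case.} Let $(u^0,m^0)$ be any solution of the convexified game, with measure $\eta^0$. By $(ii)$ and by optimality,
\begin{gather*}
\int J^0_0[m^\eps]\,d\eta^\eps\le\int u^\eps(0,\cdot)\,d\mu_0\le\int J^0_0[m^\eps]\,d\eta^0+C\eps^\theta,\\
\int J^0_0[m^0]\,d\eta^0\le\int J^0_0[m^0]\,d\eta^\eps.
\end{gather*}
Add these inequalities. Since $L_0^{**}=L^{**}+F$, the terms in $L^{**}$ cancel, and {\bf(LL)} gives
\[
\int_0^T\|F(\cdot,m^\eps_t)-F(\cdot,m^0_t)\|_\infty^2\,dt+\|g(\cdot,m^\eps_T)-g(\cdot,m^0_T)\|_\infty^2\le C\eps^\theta.
\]
Hence $\|U^0[m^\eps]-u^0\|_\infty\le C\eps^{\theta/2}$, and $(ii)$ yields the estimate in $(iii)$. As it holds for every solution of the convexified game, $u^0$ is unique.
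\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:proof2}

In this section $d=1$, $T=4$ and $L$ is given by \eqref{eq:L}. Assumptions {\bf(N1)}--{\bf(N3)} and {\bf(S$_\alpha$)} hold, with $F=0$. So does {\bf(LL)}, because for \eqref{eq:g} both the squared norm and the integral equal $(\lambda(m)-\lambda(m'))^2$. We shall use the bounds
\begin{equation}\label{eq:Lbounds}
\tfrac12V(x)(1-v)^2\le L^{**}(x,v)\le L(x,v)\le\tfrac12(1-v)^2,\qquad V(x)=\frac{|x|^{1+\alpha}}{1+|x|^{1+\alpha}},
\end{equation}
where the last inequality is an equality for $v\ge-\frac12$. We speak of \emph{left} and \emph{right} players according to the sign of their initial position, and we write
\[
\mathcal E_I(\gamma)=\int_I\Big(\frac\eps2\ddot\gamma^2+L(\gamma,\dot\gamma)\Big)dt.
\]

\begin{lemma}\label{lem:limit}
For the terminal cost \eqref{eq:g}, the convexified game has exactly one solution. It has $u^0=0$, the right players follow $x+t$, and the left players follow $\min\{x+t,0\}$.
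\end{lemma}

\begin{proof}
Since $L(0,\pm1)=0$, we have $L^{**}(0,0)=0$. The curves in the statement therefore have zero action, and they give $\lambda(m^0_T)=0$. So they define a solution with $u^0=0$.

By Theorem~\ref{thm:1}$(iii)$, any solution has $u^0=0$, hence $\lambda(m^0_T)=0$, and almost all its curves have zero action. By \eqref{eq:Lbounds} they satisfy $\dot\gamma=1$ wherever $\gamma\ne0$. This determines the right players. The condition $\lambda(m^0_T)=0$ then forces $\gamma(T)\le0$ for the left players, which determines them too.
\end{proof}

The next lemma says that falling behind the motion with unit speed has a price $\eps^\theta$ per unit of delay.

\begin{lemma}\label{lem:delay}
For every interval $I\subset[0,T]$ and every $\gamma\in H^2(I)$,
\[
\mathcal E_I(\gamma)\ge c\,\eps^\theta\int_I(1-\dot\gamma)\,dt-C\sqrt\eps.
\]
\end{lemma}

\begin{proof}
Let $w=\dot\gamma$ and $h=\eps^{1/(4+2\alpha)}$, so that $h^{1+\alpha}=\eps^\theta$ and $h\eps^\theta=\sqrt\eps$. We split $I$ into three sets.

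Where $w\ge-\frac12$, we have $\eps^\theta(1-w)\le L+\frac12\eps^{2\theta}\le L+\sqrt\eps$, since $\theta\ge\frac14$.

Where $w<-\frac12$ and $|\gamma|\ge h$, we have $V(\gamma)\ge\frac12\eps^\theta$, so $\eps^\theta(1-w)\le4L$.

Where $w<-\frac12$ and $|\gamma|<h$, we have $1-w\le3|w|$. Let $n$ be the number of connected components of $\{w<0\}$ which meet $\{w<-\frac12\}$. On each of them $\gamma$ is decreasing, so the integral of $|w|$ over its part where $|\gamma|<h$ is at most $2h$. The third set thus contributes at most $6n\sqrt\eps$ to $\eps^\theta\int_I(1-w)$. If $n\ge2$, each component has an endpoint where $w=0$, so $w$ crosses $[-\frac12,0]$ on it. In this range $\frac\eps2\dot w^2+L\ge\sqrt\eps\,|\dot w|$, and each crossing costs at least $\frac12\sqrt\eps$. In all cases, then, $n\sqrt\eps\le2\mathcal E_I(\gamma)+\sqrt\eps$.

Adding the three contributions gives $\eps^\theta\int_I(1-w)\le C(\mathcal E_I(\gamma)+\sqrt\eps)$.
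\end{proof}

\begin{proposition}\label{prop:alt}
Consider the terminal cost \eqref{eq:g}. Let $\eps$ be small, take any solution of \eqref{eq:MFG}, and put $\lambda=\lambda(m^\eps_T)$. Then almost all right players end in $[1,\infty)$, and
\begin{equation}\label{eq:lambda}
0\le\lambda\le C\eps^{\theta/2},\qquad e(\eps)\ge\lambda/2.
\end{equation}
Moreover, for all $0<a<b\le1$, at least one of the following holds, with $c,C$ independent of $a,b$:
\begin{itemize}
\item[(A)] almost all left players end in $(a,\infty)$, and $\lambda\ge\frac12\phi(a)$;
\item[(B)] $\lambda\phi(b)\ge c(b-a)\eps^\theta-C\sqrt\eps$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $u^\eps(T,1,0)=\lambda$ and $u^0=0$, Theorem~\ref{thm:1}$(iii)$ gives $|\lambda|\le C\eps^{\theta/2}$.

Given a state $(x,v)$ at time $s$, with $|v|\le K$, we call \emph{free run} the curve with velocity $1+(v-1)e^{-(t-s)/\sqrt\eps}$. By \eqref{eq:Lbounds} there is $C_0$ such that the free run has $\mathcal E_{[s,T]}\le C_0\sqrt\eps$ and ends within $C_0\sqrt\eps$ of $x+T-s$.

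By comparison with the free run, an optimal curve has $\mathcal E_{[0,T]}\le C_0\sqrt\eps+2|\lambda|<1$ for small $\eps$. For $x\ge1$ we have $L\ge\frac14(1-v)^2\ge-v$, so travelling from $[2,3]$ to the point $1$ costs at least $1$. Hence the right players end where $\phi=1$, and
\[
\lambda=\int_{\{\gamma(0)<0\}}\phi(\gamma(T))\,\eta^\eps(d\gamma)\ge0.
\]
All costs are then nonnegative, and each right player pays at least $\lambda$. This proves \eqref{eq:lambda}. The formula also shows that the first assertion in (A) implies the second.

Suppose that (A) fails. Then some optimal curve $\gamma$ starts in $[-2,-1]\times[-1,1]$ and has $\gamma(T)\le a$. We may assume $b-C_0\sqrt\eps>a$, since otherwise (B) is trivial for a suitable $C$. The continuous function $\zeta(t)=\gamma(t)+T-t$ satisfies $\zeta(0)\ge2$ and $\zeta(T)\le a$. Choose $s$ with $\zeta(s)=b-C_0\sqrt\eps$. The free run from $(\gamma(s),\dot\gamma(s))$ ends in $(-\infty,b]$. By the optimality of $\gamma$, and since $\lambda\phi(\gamma(T))\ge0$,
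\[
\mathcal E_{[s,T]}(\gamma)\le C_0\sqrt\eps+\lambda\phi(b).
\]
On the other hand $\int_s^T(1-\dot\gamma)=\zeta(s)-\zeta(T)\ge b-a-C_0\sqrt\eps$. Lemma~\ref{lem:delay} now gives (B).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The assumptions were checked above, and uniqueness is Lemma~\ref{lem:limit}.

$(i)$ Let $p=\eps^{\theta/2}/|\log\eps|$ and $n=\log(1/p)$, so that $n+1\le|\log\eps|$ for small $\eps$. Take $a=1/(n+1)$ and $b=1/n$. Then $\phi(b)=p$, $\phi(a)=e^{-1}p$ and $(b-a)\eps^\theta\ge p^2$. Also $\sqrt\eps=o(p^2)$, because $\theta<\frac12$. Thus each of (A) and (B) gives $\lambda\ge cp$, and we conclude by \eqref{eq:lambda}.

$(ii)$ Choose positive numbers with $\eps_1\le\frac12$, $\eps_{k+1}\le\eps_k^2$ and $\omega(\eps_k)\le5^{-k}$. Put $p_0=1$ and $p_k=\eps_k^{\theta/2}$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and define
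\[
\phi(x)=\sum_{k\ge0}(p_k-p_{k+1})\,\psi(4^kx).
\]
Since $\eps_k$ decays doubly exponentially, the series converges with all its derivatives, and $\sqrt{\eps_k}=o(4^{-k}p_k^2)$. The function $\phi$ is a profile, and $\phi=p_k$ on $[4^{-k},2\cdot4^{-k}]$.

Let $\eps=\eps_k$ with $k$ large. With $a=4^{-k}$ and $b=2a$, each of (A) and (B) gives $\lambda\ge c4^{-k}p_k$. By \eqref{eq:lambda}, $e(\eps_k)\ge5^{-k}p_k\ge\omega(\eps_k)\eps_k^{\theta/2}$.

Next take $a=4^{-k-1}$ and $b=2a$. Then $\lambda\phi(b)\le Cp_kp_{k+1}\le Cp_k^3=o(4^{-k}p_k^2)$. So (B) fails and (A) holds. Testing with the $1$-Lipschitz function $\min\{x^+,1\}$, we get
\[
d_1(m^{\eps_k}_T,m^0_T)\ge\tfrac12\,4^{-k-1}\ge\omega(\eps_k)
\]
for large $k$. It remains to discard finitely many terms of the sequence.

$(iii)$ Without coupling, $u^\eps-u^0=\Delta^\eps\ge0$. For $x\in[-2,-1]$, the curve $\min\{x+t,0\}$ shows that $u^0(0,x)=0$. A curve starting from such an $x$ either ends in $[1,\infty)$ and pays at least $1$, or has $\int_0^T(1-\dot\gamma)\ge1$. By Lemma~\ref{lem:delay}, $u^\eps(0,x,v)\ge\min\{1,c\eps^\theta-C\sqrt\eps\}$, and the claim follows.
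\end{proof}

\section{Proof of Theorem \ref{thm:3}}\label{sec:proof3}

Here the barycenter of the population is forced to stay at distance of order $\eps^{1/4}$ from the origin, where following the cheapest velocity requires frequent turns.

Let $W\in C^\infty(\R)$ be positive on $[-\frac12,\frac12]$ and equal to $\frac12(|s|-1)^2$ for $|s|\ge\frac12$. Let $\Theta\in C_c^\infty(\R^2;\R^2)$ satisfy $\Theta(y)=y^\perp=(-y_2,y_1)$ for $|y|\le1$. We set
\[
L_0(x,v,m)=W(v_1)+W(v_2)+\Big\langle v,\Theta\Big(\int x'\,m(dx')\Big)\Big\rangle.
\]
Then {\bf(N1)} and {\bf(N2)} hold. Let $\bar\mu$ be a smooth compactly supported probability density whose space marginal has barycenter $0$. Let $\mu_0$ be its translate by $(a,0)$, with $0<a\le\frac12$, and take any solution of \eqref{eq:MFG}.

We write $\E$ for integration against $\eta^\eps$, and put $w=\dot\gamma$, $y(t)=\E\gamma(t)$ and $q=y^\perp$. By Lemma~\ref{lem:apriori}, $|w|\le K$ with $K$ independent of $\eps$, $a$ and $T\le1$. We fix $T\le1$ with $KT\le\frac12$, so that $|y|\le1$ on $[0,T]$.

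For $i=1,2$, the function
\[
W_i(t,s)=W(s)+sq_i(t)+|q_i(t)|+\tfrac12q_i(t)^2
\]
has minimum $0$ in $s$. It satisfies
\begin{equation}\label{eq:Wi}
W_i(t,s)\ge W(s)\ \text{ if }|s|\le1,\qquad W_i(t,s)\ge\tfrac12W(s)-\tfrac12q_i(t)^2\ \text{ for all }s.
\end{equation}
Let $H(y)=|y_1|+|y_2|+\frac12|y|^2$. Then $L_0(x,v,m^\eps_t)=\sum_iW_i(t,v_i)-H(y(t))$, and so $U^0[m^\eps](0,x)=-\int_0^TH(y)\,dt$. The quantity to be estimated is therefore
\[
\mathcal G:=\int\Delta^\eps(0,\cdot)\,d\mu_0=\int_0^T(k+p)\,dt,\qquad k=\frac\eps2\E|\dot w|^2,\quad p=\E\sum_iW_i(t,w_i).
\]

\begin{lemma}\label{lem:radius}
There is $c_0>0$ such that, if $\eps$ is small and $a=c_0\eps^{1/4}$, then $a/4\le|y(t)|\le2a$ on $[0,T]$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:EL} reads $\eps\ddot w_i=W'(w_i)+q_i$. Hence
\[
\frac d{dt}\,\E\Big(\frac\eps2|\dot w|^2-W(w_1)-W(w_2)-\langle w,q\rangle\Big)=-\E\langle w,\dot q\rangle=-\langle\dot y,\dot y^\perp\rangle=0.
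\]
In other words, $k-p+H(y)$ equals a constant $E_0$.

Let $I\subset[0,T]$ be an interval of length $\eps^{1/4}\ge2\sqrt\eps$. Since the cost does not depend on the position, $w$ minimizes $\int_I(\frac\eps2|\dot w|^2+\sum_iW_i)$ given its boundary values. We compare it with a constant at which $\sum_iW_i$ vanishes at the initial time of $I$, joined to the boundary values by affine pieces of duration $\sqrt\eps$. This gives
\[
\int_I(k+p)\,dt\le C(|I|^2+\sqrt\eps)\le C\sqrt\eps.
\]
So $|H(y)-E_0|\le k+p\le C\eps^{1/4}$ at some point of $I$. Since $H(y(\cdot))$ is Lipschitz and $I$ is arbitrary, we get $|H(y(t))-H(y(0))|\le C_1\eps^{1/4}$ on $[0,T]$, with $C_1$ independent of $a$. For $c_0=2C_1$ this yields $a/2\le H(y)\le2a$. Finally, $|y|\le H(y)\le2|y|$ when $|y|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Let $a=c_0\eps^{1/4}$. Since $W\ge0$, we have $p\ge\langle\dot y,q\rangle+H(y)\ge|y|(1-|\dot y|)$. By Lemma~\ref{lem:radius}, $1-|\dot y|^2\le2(1-|\dot y|)\le8p/a$, and so
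\begin{equation}\label{eq:fast}
T\le\int_0^T|\dot y|^2\,dt+8\mathcal G/a.
\end{equation}

Let $\Phi\in C^1(\R)$ be equal to $\pm1$ for $\pm s\ge1$, with $\Phi'$ proportional to $\sqrt W$ on $[-1,1]$. Then $|\Phi(s)-s|\le C\sqrt{W(s)}$. Put $z=\E(\Phi(w_1),\Phi(w_2))$. The two inequalities in \eqref{eq:Wi} give, respectively,
\[
\sqrt\eps\,|\dot z|\le C(k+p),\qquad|z-\dot y|\le C(\sqrt p+a).
\]
Integrating by parts and using $|y|\le2a$, we obtain
\[
\int_0^T|\dot y|^2\,dt\le\int_0^T\langle\dot y,z\rangle\,dt+C\big(\sqrt{\mathcal G}+a\big)\le C\Big(a+\frac{a\,\mathcal G}{\sqrt\eps}+\sqrt{\mathcal G}\Big).
\]
With \eqref{eq:fast}, this gives $T\le C\big(\eps^{1/4}+\sqrt{\mathcal G}+\eps^{-1/4}\mathcal G\big)$. Hence $\mathcal G\ge c\,\eps^{1/4}$ for small $\eps$.
\end{proof}

\end{document}
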